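# The Area of the Convex Hull Depth: Sharp Distribution-Free Bounds on False Alarms, Non-Degeneracy and Robustness

Claude

*Autonomous unpublished manuscript*

**Abstract.** The area of the convex hull (ACH) depth $D_J$ of Staerman, Mozharovskyi and Clémençon is a tool for detecting abnormal curves. Its known properties are qualitative, and its robustness has been assessed by simulation. We determine how far these guarantees can be strengthened, for degree $J\ge2$ and arbitrary laws on $\mathcal C([0,1])$. First, the worst-case probability that a curve drawn from the reference law has depth at most $\tau$ is $\min\{1,\tau/(J(1-\tau)^{1/3})\}$, up to universal factors. Second, the worst-case depth of the deepest curve is exactly $2/3$ for $J=2$, and is $1-(\kappa+o(1))2^{-J}$ as $J\to\infty$, where $\kappa=1.30445\ldots$ is given by an equation between elliptic integrals. Third, we compute the gross-error breakdown point of the deepest curves for every law. Its worst-case value for $J=2$ is $\sqrt6-2\approx0.449$. Explicit distributions establish sharpness in each case.

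## 1 Introduction

Monitoring systems often record curves, and one then has to decide without labels which of them are abnormal. A statistical depth provides a natural rule: raise an alarm when the depth of a curve falls below a threshold. In function spaces this rule can fail completely. The band depth of López-Pintado and Romo (2009), for instance, vanishes almost surely under standard models (Chakraborty and Chaudhuri, 2014), so that almost every normal curve triggers an alarm.

Staerman et al. (2020) proposed to score a curve by its effect on the area of the convex hull of $J$ random curves. They state that the resulting ACH depth is *non-degenerate*, meaning non-constant for non-atomic laws. They also study its continuity and consistency, and illustrate its robustness numerically. Further experiments appear in Staerman et al. (2022). To our knowledge, no distribution-free bound was available for its false alarm probability, its maximal value, or the breakdown point of its maximizers.

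The closest quantitative results are finite-dimensional. Every law on $\mathbb R^d$ has a point of halfspace depth at least $1/(d+1)$, and Donoho and Gasko (1992) derive breakdown bounds from this fact. Nagy and Dvořák (2019) obtain breakdown results for the illumination depth, a ratio of hull volumes computed relative to a fixed halfspace depth region. Hayakawa et al. (2021) compare the hull of random points with such regions, without assumptions on the law. The ACH depth is different in two respects: it involves hulls of whole graphs, and it averages a ratio whose random denominator may vary over arbitrarily many scales.

The purpose of this paper is to find the best guarantees that hold for all laws. Three different orders of magnitude appear.

| Quantity | Worst case over all laws, $J\ge 2$ |
|---|---|
| Mean depth of a random curve | $1-1/(J+1)$ |
| Median depth of a random curve, or largest depth on the support | $1-\Theta(J^{-3})$ |
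| Largest depth over all curves | $1-(1.30445\ldots+o(1))\,2^{-J}$ |

Section 2 fixes the notation. Section 3 states the results, and Section 4 describes the distributions that show their sharpness. Section 5 concludes. All proofs are in the Supplementary Material.

## 2 Background and Preliminaries

We write $\mathcal C$ for $\mathcal C([0,1])$ with the sup norm $\|\cdot\|$, and $\mathcal P$ for its set of Borel probability laws. Throughout, $J\ge2$, and $C$ denotes universal constants whose value may change from line to line.

### 2.1 The ACH Depth

A *batch* $S$ is a finite nonempty family of curves, with repetitions allowed. Let $A(S)$ be the area of the convex hull of their graphs, and set
$$\rho(S,x)=1-\frac{A(S)}{A(S\cup x)}.$$
For a batch $S=(X_1,\dots,X_J)$ drawn i.i.d. from $P\in\mathcal P$, the *outlyingness* and the *ACH depth* of $x\in\mathcal C$ are
$$O_J(x,P)=\mathbb E\,\rho(S,x),\qquad D_J(x,P)=1-O_J(x,P).$$
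A ratio of two zero areas is read as $1$. This convention matters only when $P$ has an atom at an affine function. Given observations $X_1,\dots,X_n$, the empirical depth $D_{J,n}(x)$ is the average of $1-\rho(S,x)$ over their $\binom nJ$ sub-batches of size $J$.

The restriction $J\ge2$ is necessary. For a non-atomic law carried by constant curves, $D_1$ vanishes identically. The non-degeneracy claim in Proposition 3.1 of Staerman et al. (2020) therefore fails for $J=1$.

### 2.2 Deepest Curves and Breakdown

Let $d_J(P)=\max_{x\in\mathcal C}D_J(x,P)$. This maximum is attained, and one of the maximizers is a straight line (Lemma A.4). We call the maximizers *ACH medians*. The best constant in a quantitative non-degeneracy statement is
$$\Lambda_J=\sup_{P\in\mathcal P}\big(1-d_J(P)\big).$$
The *breakdown point* $\varepsilon_J^*(P)$ is the infimum of the $\varepsilon\in(0,1)$ for which the ACH medians of the laws $(1-\varepsilon)P+\varepsilon Q$, $Q\in\mathcal P$, form an unbounded subset of $\mathcal C$.

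## 3 Sharp Bounds for the ACH Depth

### 3.1 False Alarms

We begin with two explicit bounds. In this subsection, $X$ has law $P$.

**Proposition 3.1.** *For all $J\ge2$ and $P\in\mathcal P$,*
$$\mathbb E\,D_J(X,P)\ge\frac J{J+1},$$
*and the right-hand side cannot be increased. Moreover, $\mathbb P(D_J(X,P)\le\tau)\le4\tau/J$ for $0\le\tau\le1/4$.*

By Markov's inequality, the threshold $1-s$ has false alarm probability at most $1/(Js)$. Our first main result shows that the correct order involves the cube root of $s$.

**Theorem 3.1.** *For all $J\ge2$ and $\tau\in(0,1)$,*
$$\frac15\min\Big\{1,\frac{\tau}{J(1-\tau)^{1/3}}\Big\}\le\sup_{P\in\mathcal P}\mathbb P\big(D_J(X,P)\le\tau\big)\le\frac{C\,\tau}{J(1-\tau)^{1/3}}.$$

The upper bound combines the polygonal approximation of Dudley (1974) with a counting argument from geometric optimization (Matoušek, 1995; see also Gärtner and Welzl, 2001). The idea of comparing a random hull with a deterministic quantile body goes back to Bárány and Larman (1988).

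**Corollary 3.1.** *Let $J\ge2$.*

*(i) Every $P\in\mathcal P$ satisfies $\mathbb P(D_J(X,P)\ge1-CJ^{-3})\ge1/2$. Conversely, there is a law supported on $J+1$ curves, each of depth at most $1-e^{-1}(J+1)^{-3}$.*

*(ii) If $X,X_1,\dots,X_n$ are i.i.d. and $n\ge J(J+1)$, then for all $s\in(0,1)$,*
$$\mathbb P\big(D_{J,n}(X)\le1-s\big)\le\frac{C}{Js^{1/3}}.$$

### 3.2 Non-Degeneracy

Much deeper curves exist if one may leave the support. Let $\lambda_J$ be the unique solution in $(0,2^{1-J})$ of
$$\int_0^1\frac{Jp^{J-1}\,dp}{\sqrt{p^J+(1-p)^J-\lambda}}=2\sqrt{1-\lambda}.\tag{1}$$
Recall the complete elliptic integrals
$$\mathrm K(k)=\int_0^{\pi/2}\frac{d\theta}{\sqrt{1-k^2\sin^2\theta}},\qquad \mathrm E(k)=\int_0^{\pi/2}\sqrt{1-k^2\sin^2\theta}\,d\theta.$$
The equation $\mathrm K(k)=2\mathrm E(k)$ has a unique root $k_0=0.908908\ldots$ in $(0,1)$, classically known as the modulus of Euler's figure-eight elastica.

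**Theorem 3.2.** *(i) For all $J\ge2$,*
$$\frac1{2^J-1}\le\Lambda_J\le\min\Big\{\frac1{J+1},\frac2{2^J}\Big\}.$$
*In particular, $\inf_P d_2(P)=2/3$.*

*(ii) For all $J\ge2$, we have $\lambda_J\le\Lambda_J\le\lambda_J+9\,(5/12)^J$.*

*(iii) As $J\to\infty$, we have $2^J\Lambda_J\to\kappa:=4k_0^2-2=1.30445\ldots$*

Thus equation (1) determines $\Lambda_J$ with an exponentially small relative error.

### 3.3 Robustness

The maximal depth determines the breakdown point exactly.

**Theorem 3.3.** *For all $J\ge2$ and $P\in\mathcal P$,*
$$\varepsilon^*_J(P)=\frac{d_J(P)^{1/J}}{1+d_J(P)^{1/J}}.\tag{2}$$
*Consequently, $\inf_P\varepsilon_2^*(P)=\sqrt6-2$ and, as $J\to\infty$,*
$$\inf_P\varepsilon_J^*(P)=\frac12-\frac{\kappa+o(1)}{J\,2^{J+2}}.$$
*Formula (2) also holds if $P$ and $Q$ are required to be finitely supported and every maximization, including that in $d_J(P)$, is restricted to the support of the law concerned. In that setting the worst-case breakdown point is $1/2-\Theta(J^{-4})$, and it is never below $\sqrt6-2$.*

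The last setting covers the usual practice of reporting the deepest observed curve.

## 4 Extremal Distributions

The lower bounds in Theorems 3.1 and 3.2 come from three families.

**Parabolic caps.** Fix $1\le N\le J+1$. Let $x_0$ be the piecewise linear interpolant of $t(1-t)$ at the points $i/N$, $0\le i\le N$. For $1\le i\le N$, let $x_i$ equal $t(1-t)$ on $[(i-1)/N,i/N]$ and $x_0$ elsewhere. Give mass $1/(J+1)$ to each of $x_1,\dots,x_N$, and the remaining mass to $x_0$. Each cap has area $N^{-3}/6$, which explains the cube root.

**Cantor laws.** Fix $\gamma\in(0,1/2)$. Starting from $[0,1]$, repeatedly replace each interval by its two end subintervals of relative length $\gamma$, and split its mass equally between them. Let $X$ be a constant curve whose value has the limiting law. As $\gamma\to0$, these laws become extremal for $J=2$. Since $\kappa>1$, the bound $1/(2^J-1)$ that they give is not optimal for large $J$.

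**The equalizing law.** Put $W(p)=p^J+(1-p)^J-\lambda_J$ and
$$\phi(p)=\int_0^p\frac{Jq^{J-1}}{2\sqrt{W(q)}}\,dq,\qquad Q_*(p)=\frac{\phi(p)}{\phi(p)+\phi(1-p)}.\tag{3}$$
Then $Q_*$ is an increasing homeomorphism of $[0,1]$. Let $X$ be the constant curve $Q_*(U)$, with $U$ uniform on $[0,1]$. Under this law, no curve has depth above $1-\lambda_J$.

## 5 Conclusion

For $J\ge2$, the ACH depth satisfies strong guarantees without any assumption on the law of the curves, and the examples above show where these guarantees stop. Some questions remain. We have not found the exact value of $\Lambda_J$ for fixed $J\ge3$, and we have not treated the averaged depth $\bar D_J$ of Staerman et al. (2020). Our constant $C$ in Theorem 3.1 is large, so Proposition 3.1 is the bound to use numerically at small degrees.

---

# Supplementary Material

## A Technical Proofs

Elementary facts about areas, and the two classical theorems we use, are collected in Section A.6.

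### A.1 Proof of Proposition 3.1

We first show that every batch $Z=(x_1,\dots,x_m)$ with $m\ge3$ satisfies
$$\sum_{i=1}^m\rho(Z\setminus x_i,x_i)\le1.\tag{4}$$
Subtract from all the curves the affine function whose value at $t\in\{0,1\}$ is the second smallest of the $x_i(t)$. Areas are unchanged, and the hull of each $Z\setminus x_i$ now contains the zero line. The least concave majorant $v_i$ of $Z\setminus x_i$ is therefore nonnegative.

The function $\sum_i v_i$ is concave and dominates $(m-1)x_j$ for every $j$. Hence it dominates $m-1$ times the least concave majorant of $Z$. The same argument applies to convex minorants. Integrating gives $\sum_iA(Z\setminus x_i)\ge(m-1)A(Z)$. This is (4) when $A(Z)>0$, and (4) is trivial otherwise.

Applying (4) to $J+1$ i.i.d. curves gives $\mathbb E\,O_J(X,P)\le1/(J+1)$. For sharpness, take the constant curve $X=e^{RU}$ with $U$ uniform on $[0,1]$. As $R\to\infty$, the term of (4) belonging to the largest constant tends to $1$ almost surely.

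Finally, let $B=\{x:D_J(x,P)\le\tau\}$ and suppose $\alpha=P(B)>0$. Keeping in (4) only the curves that belong to $B$, we get
$$(J+1)\alpha(1-\tau)\le1-(1-\alpha)^{J+1}=(J+1)\alpha\,\mathbb E\frac1{1+V},$$
where $V$ is binomial with parameters $(J,\alpha)$. The last expectation is at most $1-\mathbb P(V\ge1)/2$. Thus $(1-\alpha)^J\ge1-2\tau$, and $J\alpha\le-\log(1-2\tau)\le4\tau$ for $\tau\le1/4$. ∎

### A.2 Proof of Theorem 3.1

Write $s=1-\tau$.

#### A.2.1 Lower bound

Consider the parabolic caps. The pointwise maximum of any batch is concave, and all the curves are nonnegative and vanish at both endpoints. The area of the hull is therefore the integral of this maximum, which is at most $1/6$. If $i\ge1$ and $x_i\notin S$, adding $x_i$ increases the area by $N^{-3}/6$. Hence
$$O_J(x_i,P)\ge N^{-3}\Big(\frac J{J+1}\Big)^J\ge\frac1{eN^3},\qquad1\le i\le N.\tag{5}$$
If $s\le1/e$, choose $N=\min\{J+1,\lfloor(es)^{-1/3}\rfloor\}$. The false alarm probability is then at least
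$$\frac N{J+1}\ge\min\Big\{1,\frac1{5Js^{1/3}}\Big\}.$$
If $s>1/e$, take $N=1$ and change the mass of $x_1$ to $\tau/J$. Since $x_0=0$, we have $D_J(x_1,P)=1-(1-\tau/J)^J\le\tau$. The false alarm probability is at least $\tau/J\ge\tau/(5Js^{1/3})$.

#### A.2.2 Tangents to a random hull

For a function $f$, let $\pi(f)=\mathbb P(X\not\le f)$ be the probability that $X$ exceeds $f$ somewhere on $[0,1]$. For a batch $S$, let $u_S$ be the least concave majorant of $S\cup\{0\}$, and let $H_S=\max u_S$. For $t\in(0,1)$, let $T_{S,t}$ be the tangent to $u_S$ at $t$, with slope the right derivative $u_S'(t)$. Set
$$\pi_{S,t}=\pi(\min\{T_{S,t},H_S\}),\qquad w_{S,t}=1+\frac{|u_S'(t)|}{H_S},$$
with $w_{S,t}=1$ if $H_S=0$. By concavity, $\int_0^1w_{S,t}\,dt\le3$.

**Lemma A.1.** *If $S$ consists of $J$ i.i.d. curves of law $P$, then*
$$\mathbb E\int_0^1(1+J\pi_{S,t})^7\,w_{S,t}\,dt\le C.$$

*Proof.* For $y\in(0,1)$, consider three rules for selecting a time:
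$$t=y,\qquad t=\min\{r:u_S(r)\ge yH_S\},\qquad t=\max\{r:u_S(r)\ge yH_S\}.$$
For rule $j\in\{1,2,3\}$, let $f^j_y(S)=\min\{T_{S,t},H_S\}$ if the selected time lies in $(0,1)$, and $f_y^j(S)=H_S$ otherwise. Substituting $y=u_S(t)/H_S$ on the increasing and decreasing parts of $u_S$ gives
$$\int_0^1\pi_{S,t}^7\,w_{S,t}\,dt\le\sum_{j=1}^3\int_0^1\pi\big(f_y^j(S)\big)^7dy.\tag{6}$$

Fix a rule and a batch $Z$ of $J+7$ curves. For all but countably many $y$, every sub-batch $S$ of $Z$ has $u_S$ differentiable at its selected time, whenever that time is interior. Fix such a $y$ and write $f=f^j_y$. Each sub-batch $S$ has two properties:

(a) all its curves lie below $f(S)$;

(b) it contains a batch $B(S)$ of at most three curves such that $f(S')=f(S)$ whenever $B(S)\subset S'\subset S$.

Property (a) is immediate. For (b), let $t$ be the time selected for $S$. The boundary point $(t,u_S(t))$ is a convex combination of at most two points on the graphs of $S\cup\{0\}$. Put the corresponding curves of $S$ in $B(S)$, together with a curve attaining $H_S$ (any curve if $H_S=0$). Then $H_{S'}=H_S$, and $u_{S'}\le u_S$ with equality at $t$. So $S'$ selects the same time. If that time is interior, differentiability forces the same tangent.

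Call a sub-batch $I\subset Z$ of seven curves *bad* if none of its curves lies below $f(Z\setminus I)$. If $I$ is bad and $I'\subsetneq I$, then $B(Z\setminus I')$ meets $I$. Otherwise (b) would give $f(Z\setminus I)=f(Z\setminus I')$, and by (a) this function dominates the curves of $I\setminus I'$.

Every bad sub-batch can thus be built from the empty set in seven steps, with at most three choices at each step. There are at most $3^7$ of them. Taking $Z$ i.i.d. and integrating in $y$, we obtain
$$\binom{J+7}7\,\mathbb E\int_0^1\pi\big(f^j_y(S)\big)^7dy\le3^7.$$
The lemma follows from (6), the inequality $(1+a)^7\le2^6(1+a^7)$, and $\int_0^1 w_{S,t}\,dt\le3$. ∎

#### A.2.3 Controlling all rarely crossed lines at once

For $\delta>0$, let $\mathcal L_\delta$ be the set of affine functions $\ell$ that are nonnegative on $[0,1]$ and satisfy $\pi(\ell)\le\delta$. It contains a least constant $h_\delta$, because $h\mapsto\mathbb P(\max X>h)$ is right-continuous and tends to $0$.

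**Lemma A.2.** *For each integer $N\ge1$ there is a closed set $G(\delta,N)\subset\mathcal C$, whose complement has probability at most $CN\delta$, such that*
$$x\le\ell+N^{-2}(h_\delta+|\ell'|)\qquad\text{for all }x\in G(\delta,N),\ \ell\in\mathcal L_\delta.$$

*Proof.* If $h_\delta=0$, take $G(\delta,N)=\{x\le0\}$. Otherwise rescale so that $h_\delta=1$, and define
$$\Omega_\ell=\{(t,y)\in[0,1]^2:y\le\ell(t)\},\qquad\Omega=\bigcap_{\ell\in\mathcal L_\delta}\Omega_\ell.$$
The set $\Omega$ is compact, convex and nonempty. Apply Dudley's theorem to its closed $N^{-2}/2$-neighbourhood, with precision $N^{-2}/2$. This gives a polygon $\Pi$ with at most $CN$ sides, which contains $\Omega$ in its interior and lies within distance $N^{-2}$ of $\Omega$.

Let $E$ be the closed outer half-plane of a side of $\Pi$. It is disjoint from $\Omega$. Helly's theorem, applied to $E\cap[0,1]^2$ and the sets $\Omega_\ell$, provides $\ell_1,\ell_2\in\mathcal L_\delta$ with $E\cap\Omega_{\ell_1}\cap\Omega_{\ell_2}=\emptyset$. Select two such lines for each side. Let $G(\delta,N)$ consist of the curves lying below all the selected lines and below the constant $1$. The union bound gives the probability estimate.

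For $x\in G(\delta,N)$, each point $(t,x(t)_+)$ lies in $\Pi$, hence within $N^{-2}$ of some $(t',y')\in\Omega$. For every $\ell\in\mathcal L_\delta$, it follows that
$$x(t)\le\ell(t')+N^{-2}\le\ell(t)+N^{-2}(1+|\ell'|).\qquad∎$$

#### A.2.4 Upper bound

Proposition 3.1 covers $\tau\le1/4$. It therefore suffices to prove
$$\mathbb P\big(O_J(X,P)\ge s\big)\le\frac C{Js^{1/3}},\qquad0<s<1.\tag{7}$$
We first treat the upper part of the hull. Put
$$\rho^+(S,x)=1-\frac{\int u_S}{\int u_{S\cup x}},\qquad O^+(x)=\mathbb E\,\rho^+(S,x).$$
Fix $M\ge1$. For integers $k\ge1$ with $k^3\le M$, let $N_k=\lfloor M/k^3\rfloor$. Let $G$ be the intersection of the sets $G(k/J,N_k)$. Then
$$P(G^c)\le C\sum_{k\ge1}\frac M{k^3}\cdot\frac kJ\le\frac{CM}J.$$

Fix a batch $S$ and a curve $x\in G$. Write $\hat u=u_{S\cup x}$ and $\hat H=H_{S\cup x}$. For $t\in(0,1)$, set $k=\lfloor J\pi_{S,t}\rfloor+1$. We claim that
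$$\hat u(t)-u_S(t)\le\frac{4k^6}{M^2}\,\hat H\,w_{S,t}\,\mathbf 1\{x\not\le T_{S,t}\}.\tag{8}$$
There are three cases.

- If $x\le T_{S,t}$, then $\hat u\le T_{S,t}$, and the left-hand side vanishes.
- If $x\not\le T_{S,t}$ and $k^3>M$, the right-hand side is at least $\hat H$, which bounds the left-hand side.
- In the remaining case, $k^3\le M$. Both $T_{S,t}$ and $H_S$ belong to $\mathcal L_{k/J}$, so $h_{k/J}\le H_S$. By Lemma A.2, the affine function $T_{S,t}+N_k^{-2}H_Sw_{S,t}$ dominates $x$. It also dominates $S\cup\{0\}$, and hence $\hat u$. Evaluate it at $t$, and use $N_k\ge M/(2k^3)$ and $H_S\le\hat H$.

Concavity gives $\int\hat u\ge\hat H/2$, and $\rho^+(S,x)=0$ when $\hat H=0$. Integrate (8) in $t$, and take expectations over $X$ and $S$, drawn independently. Since $\pi(T_{S,t})\le\pi_{S,t}$, Lemma A.1 yields
$$\mathbb E\big[\mathbf 1_G(X)O^+(X)\big]\le\frac8{M^2}\,\mathbb E\int_0^1(1+J\pi_{S,t})^6\,\pi_{S,t}\,w_{S,t}\,dt\le\frac C{JM^2}.$$
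Markov's inequality and the choice $M=s^{-1/3}$ now give
$$\mathbb P\big(O^+(X)\ge s\big)\le\frac{CM}J+\frac C{JM^2s}\le\frac C{Js^{1/3}}.\tag{9}$$
The same bound holds for $O^-(x)=\mathbb E\,\rho^+(-S,-x)$.

To conclude, subtract an affine function so that $0$ is a median of both $X(0)$ and $X(1)$. The hull of $S$ then contains the zero line with probability at least $1-4\cdot2^{-J}$. On this event $A(S)=\int u_S+\int u_{-S}$, and likewise for $S\cup x$. Therefore
$$O_J(x,P)\le O^+(x)+O^-(x)+4\cdot2^{-J}.$$
If $s\ge12\cdot2^{-J}$, then (7) follows from (9) applied at $s/3$. Otherwise $Js^{1/3}\le4$, and (7) is trivial for $C\ge4$. ∎

### A.3 Proof of Corollary 3.1

For (i), apply (7) with $s=(2C/J)^3$. There is nothing to prove if $s\ge1$. The converse is (5) with $N=J+1$.

For (ii), let $\widehat P$ be the empirical law of $X_1,\dots,X_n,X$. Draw $J$ of the $n+1$ indices uniformly with replacement. They are distinct and avoid the last index with probability
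$$\prod_{j=1}^J\Big(1-\frac j{n+1}\Big)\ge1-\frac{J(J+1)}{2(n+1)}\ge\frac12.$$
Hence $O_J(X,\widehat P)\ge(1-D_{J,n}(X))/2$. By exchangeability, the conditional law of $X$ given $\widehat P$ is $\widehat P$. Apply (7) to $\widehat P$ at level $s/2$. ∎

### A.4 Proof of Theorem 3.2

We use the notation $N_j,R_j$ of Lemma A.4.

#### A.4.1 Proof of (i)

Proposition 3.1 gives $\Lambda_J\le1/(J+1)$.

Next, arrange that $0$ is a median of $X(0)$ and $X(1)$, and take $x=0$. For $j\in\{0,1\}$ we have $N_j\le|X_1(j)|\le R_j$. Moreover, $N_j=0$ unless all the $X_i(j)$ have the same strict sign. Given $X_1$, this event has probability at most $2^{1-J}$. Lemma A.4(b) then gives $O_J(0,P)\le2^{1-J}$.

For the lower bound, take a Cantor law. By Lemma A.4(d), it suffices to consider a constant query $c$. Let $I_0=[0,1]$. For $k\ge1$, let $I_k$ be the child of $I_{k-1}$ nearer to $c$, with ties broken arbitrarily, and let $I_k'$ be the other child.

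The intervals $I_k'$ are disjoint. Each has mass $2^{-k}$, length $\gamma^k$, and distance at least $(1-2\gamma)\gamma^{k-1}/2$ from $c$. If the whole batch falls in $I_k'$, then $\rho(S,c)\ge1-2\gamma$. Thus
$$O_J(c,P)\ge(1-2\gamma)\sum_{k\ge1}2^{-kJ}=\frac{1-2\gamma}{2^J-1}.$$
Let $\gamma\to0$.

#### A.4.2 A variational problem

The left-hand side of (1) is continuous and increasing in $\lambda$, and the right-hand side is decreasing. At $\lambda=0$, the left-hand side is smaller than $\int_0^1Jp^{J/2-1}dp=2$. It diverges as $\lambda\uparrow2^{1-J}$, because the expression under the root acquires a double zero at $p=1/2$. So $\lambda_J$ is well defined.

For a nondecreasing $F:[0,1]\to[0,1]$ and $c\in[0,1]$, set
$$\mathcal H_F(c)=\frac1c\int_0^cF^J+\frac1{1-c}\int_c^1(1-F)^J,$$
where a term with zero denominator is read as $0$. Let $F_*$ be the inverse of the function $Q_*$ in (3).

**Lemma A.3.** *We have $\mathcal H_{F_*}\equiv\lambda_J$. For every nondecreasing $F:[0,1]\to[0,1]$, there is $c\in[0,1]$ with $\mathcal H_F(c)\le\lambda_J$.*

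*Proof.* The functions $\phi(p)+\phi(1-p)$ and $\sqrt{W(p)}$ have the same derivative, and by (1) they agree at $p=1$. Hence
$$\phi(p)+\phi(1-p)=\sqrt{W(p)}.\tag{10}$$
It follows that $Q_*=\phi/\sqrt W$ and $(\phi^2)'=Jp^{J-1}Q_*$. For $c=Q_*(p)\in(0,1)$, integration by parts gives
$$\frac1c\int_0^cF_*^J=p^J-\frac{\phi(p)^2}c=p^J-\phi(p)\sqrt{W(p)}.$$
Since $Q_*(1-p)=1-Q_*(p)$, the second term of $\mathcal H_{F_*}(c)$ equals $(1-p)^J-\phi(1-p)\sqrt{W(p)}$. By (10), the two terms add up to $\lambda_J$. The cases $c\in\{0,1\}$ follow by continuity.

The second claim is a majorization argument of Hardy–Littlewood–Pólya type. Choose $c$ to minimize $y\mapsto\int_0^y(F-F_*)$ on $[0,1]$. Then
$$\int_y^c(F-F_*)\le0\quad(y\le c),\qquad\int_c^y(F-F_*)\ge0\quad(y\ge c).$$
By convexity, $F^J-F_*^J\le JF^{J-1}(F-F_*)$. On $[0,c]$, the weight $JF^{J-1}$ is nonnegative and nondecreasing. It is therefore a nonnegative mixture of indicators of intervals ending at $c$, which gives $\int_0^cF^J\le\int_0^cF_*^J$.

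On $[c,1]$, the nonincreasing weight $J(1-F)^{J-1}$ gives $\int_c^1(1-F)^J\le\int_c^1(1-F_*)^J$ in the same way. Thus $\mathcal H_F(c)\le\mathcal H_{F_*}(c)$. ∎

#### A.4.3 Lower bound in (ii)

Take the equalizing law. By Lemma A.4(d), we need only consider a constant query $c$. We may assume $c\in[0,1]$, since projecting $c$ onto this interval does not increase its outlyingness. If $a$ and $b$ are the smallest and largest constants in $S$, then
$$\rho(S,c)\ge\frac{(c-b)_+}c+\frac{(a-c)_+}{1-c}.$$
The expectation of the right-hand side is $\mathcal H_{F_*}(c)=\lambda_J$.

#### A.4.4 Upper bound in (ii)

Fix $P$. We look for an affine $x$ that makes the expectation of $(N_0+N_1)/(R_0+R_1)$ small. This ratio depends only on endpoint values.

*Normalization.* On an enlarged probability space, write $X(j)=Q_j(U_j)$ for $j\in\{0,1\}$, with $Q_j$ nondecreasing and $U_j$ uniform on $(0,1)$. The variables $U_0$ and $U_1$ may be dependent. Changing the sign of all values at $t=1$ preserves the ratio and replaces $U_1$ by $1-U_1$. We may therefore assume
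$$\mathbb P(U_0<\tfrac12<U_1)=\mathbb P(U_1<\tfrac12<U_0)\le\tfrac14.\tag{11}$$
Let $p_-=5/12$ and $p_+=7/12$. Translate so that $Q_0(p_-)=Q_1(p_-)=0$. If $Q_0(p_+)+Q_1(p_+)=0$, the choice $x=0$ gives an expected ratio of at most $4p_-^J$, and we are done. Otherwise, rescale so that this sum equals $1$.

*Choice of the line.* Let $\tilde Q_j(p)$ be the value of $Q_j$ at the point of $[p_-,p_+]$ nearest to $p$. Let $\tilde Q=\tilde Q_0+\tilde Q_1$, and let $F$ be the distribution function of $\tilde Q(U)$ for uniform $U$. Lemma A.3 provides $c$ with $\mathcal H_F(c)\le\lambda_J$.

The points $(\tilde Q_0(p),\tilde Q_1(p))$ form a chain for the coordinatewise order. Let $z^-$ be the supremum of those with coordinate sum at most $c$, and $z^+$ the infimum of those with sum at least $c$. The segment $[z^-,z^+]$ contains a point $(z_0,z_1)$ with sum $c$, and this point is comparable to every point of the chain. In particular $0\le z_j\le Q_j(p_+)$, and
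$$\sum_{j=0}^1(z_j-\tilde Q_j(p))_+=(c-\tilde Q(p))_+\qquad\text{for all }p.\tag{12}$$
The same identity holds for negative parts. Let $x$ be the affine function with $x(j)=z_j$.

*Estimate.* Write $X_i(j)=Q_j(U_{ij})$ for the curves of the batch, and split $N_j=N_j^++N_j^-$, where
$$N_j^+=\big(z_j-\max_iX_i(j)\big)_+,\qquad N_j^-=\big(\min_iX_i(j)-z_j\big)_+.$$
Define $\tilde N_j^\pm$ in the same way, with $\tilde Q_j$ in place of $Q_j$. The laws of $\max_iU_{ij}$ and $\min_iU_{ij}$ do not depend on $j$. By (12),
$$\mathbb E(\tilde N_0^++\tilde N_1^+)=\int_0^cF^J,\qquad\mathbb E(\tilde N_0^-+\tilde N_1^-)=\int_c^1(1-F)^J.$$

We claim that $N_0^+/(R_0+R_1)\le\tilde N_0^+/c$, with $0/0=0$, outside the following three events:

1. $U_{i0}<p_-$ for all $i$;
2. $p_-\le U_{i0}<p_+$ for all $i$;
3. $U_{i0}<p_+$ and $U_{i1}>p_-$ for all $i$.

Suppose $N_0^+>0$, so that $U_{i0}<p_+$ for all $i$. Outside the first event, $N_0^+=\tilde N_0^+$, which also forces $c\ge z_0>0$. Outside the second, some $X_i(0)\le0$, so $R_0\ge z_0$. Outside the third, some $X_i(1)\le0$, so $R_1\ge z_1$. Hence $R_0+R_1\ge c$, and the claim follows.

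The first two events have probabilities $(5/12)^J$ and $6^{-J}$. By (11), the third has probability at most $(1/4+1/12+1/12)^J=(5/12)^J$. The terms $N_1^+$, $N_0^-$ and $N_1^-$ are handled symmetrically, with $1-c$ replacing $c$ for the last two. Each of the four ratios is at most $1$, so
$$O_J(x,P)\le\mathcal H_F(c)+8(5/12)^J+4\cdot6^{-J}\le\lambda_J+9(5/12)^J.$$

#### A.4.5 Proof of (iii)

By (ii), it suffices to show that $2^J\lambda_J\to\kappa$. Evaluate (10) at $p=1/2$, and substitute $g=(2q)^J$ in the integral defining $\phi$. This shows that $2^J\lambda_J$ is the zero of the strictly increasing function
$$\Gamma_J(a)=\int_0^1\frac{dg}{\sqrt{g+(2-g^{1/J})^J-a}}-\sqrt{2-a},\qquad0\le a<2.$$
The integrand is at most $(2-a)^{-1/2}$. By dominated convergence, $\Gamma_J$ tends pointwise to
$$\Gamma(a)=\int_0^1\frac{dg}{\sqrt{g+1/g-a}}-\sqrt{2-a}.$$
Put $4k^2=a+2$, $g=\tan^2(\theta/2)$ and $\Delta=\sqrt{1-k^2\sin^2\theta}$. The integral becomes $\int_0^{\pi/2}\tan^2(\theta/2)\,\Delta^{-1}d\theta$. Direct differentiation gives
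$$\frac d{d\theta}\Big(2\Delta\tan\frac\theta2\Big)=\frac{\tan^2(\theta/2)}\Delta+2\Delta-\frac1\Delta.$$
Integrating over $[0,\pi/2]$, and using $2\sqrt{1-k^2}=\sqrt{2-a}$, we find
$$\Gamma(a)=\mathrm K(k)-2\mathrm E(k).$$
The function $\Gamma$ is strictly increasing, negative at $0$, and tends to $+\infty$ at $2$. Its zero is $\kappa$. By monotonicity, the zeros of $\Gamma_J$ converge to $\kappa$. ∎

### A.5 Proof of Theorem 3.3

Write $d=d_J(P)$, and let $x^*$ be an ACH median of $P$.

*Breakdown occurs if $\varepsilon^J>(1-\varepsilon)^Jd$.* Let $y_R(t)=R+t(1-t)$ and $P_R=(1-\varepsilon)P+\varepsilon\delta_{y_R}$. A batch containing $y_R$ has $\rho(S,y_R)=0$, so $O_J(y_R,P_R)\le(1-\varepsilon)^J$.

Now keep only the batches drawn entirely from one component of the mixture. As $R\to\infty$, uniformly over $x$ in any fixed ball,
$$O_J(x,P_R)\ge(1-\varepsilon)^J(1-d)+\varepsilon^J-o(1).$$
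This eventually exceeds $(1-\varepsilon)^J$, so the medians leave every ball.

*Breakdown requires $\varepsilon^J\ge(1-\varepsilon)^Jd$.* Suppose the medians are unbounded. Choose laws $P_n=(1-\varepsilon)P+\varepsilon Q_n$ with medians $x_n$ satisfying $\|x_n\|\ge n^{n+1}$. Among the $n$ shells $\{n^j<\|x\|\le n^{j+1}\}$, $1\le j\le n$, one has $P_n$-mass at most $1/n$. Let $r_n$ be its inner radius.

Call a curve *near* if its norm is at most $r_n$, and *far* if its norm exceeds $nr_n$. Let $a_n$ be the $P_n$-mass of the near curves. Since $r_n\to\infty$, the far curves have $P_n$-mass at most $\varepsilon+o(1)$.

If all the curves of $S$ are near, Lemma A.4(a) gives $\rho(S,x_n)\ge1-4/(n-1)$. Thus $O_J(x_n,P_n)\ge a_n^J-o(1)$. To bound $O_J(x^*,P_n)$, we distinguish four kinds of batches.

- Batches meeting the shell have probability $o(1)$.
- Batches containing both a near and a far curve satisfy $\rho(S,x^*)\le4(r_n+\|x^*\|)/((n-1)r_n)=o(1)$, by Lemma A.4(a).
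- Batches of far curves have probability at most $\varepsilon^J+o(1)$.
- Batches of near curves contribute at most $a_n^J-(1-\varepsilon)^Jd+o(1)$. Indeed, $P_n^{\otimes J}\ge(1-\varepsilon)^JP^{\otimes J}$, the function $1-\rho$ is nonnegative, and the $P$-mass of the near curves tends to $1$.

Since $x_n$ is a median of $P_n$,
$$0\le O_J(x^*,P_n)-O_J(x_n,P_n)\le\varepsilon^J-(1-\varepsilon)^Jd+o(1).$$
This proves (2).

*Consequences.* The right-hand side of (2) is increasing in $d$. The worst-case values therefore follow from Theorem 3.2 and the identity
$$\frac12-\varepsilon_J^*(P)=\frac{1-d^{1/J}}{2(1+d^{1/J})}.\tag{13}$$

Both arguments above also apply when maximization is restricted to finite supports. In the first, the candidates are $y_R$ and the support of $P$. In the second, $x^*$ belongs to the support of every $P_n$. Proposition 3.1 gives $d\ge2/3$, so the breakdown point is at least $\sqrt6-2$, and (13) is of order $(1-d)/J$. By Corollary 3.1(i), the worst-case value of $1-d$ is $\Theta(J^{-3})$. ∎

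### A.6 Technical Requirements

We use two classical results.

**Helly's theorem.** *If a family of compact convex subsets of the plane has empty intersection, then so does some subfamily of at most three sets.*

**Dudley's theorem** (Dudley, 1974). *Let $\Omega$ be a convex body contained in a disc of radius $2$, and let $0<\eta\le1$. Some convex polygon with at most $C\eta^{-1/2}$ sides contains $\Omega$ and is contained in its $\eta$-neighbourhood.*

For a batch $S$, a curve $x$ and $j\in\{0,1\}$, let $N_j$ be the distance from $x(j)$ to the interval spanned by $\{y(j):y\in S\}$. Let $R_j$ be the length of the interval spanned by these values together with $x(j)$.

**Lemma A.4.** *(a) We have $A(S)\le2\max_{y\in S}\|y\|$, and $A(S)\ge\|y-y'\|/2$ for $y,y'\in S$. Moreover, $|A(S\cup x)-A(S\cup x')|\le2\|x-x'\|$.*

*(b) If $x$ is affine, then $\rho(S,x)\le(N_0+N_1)/(R_0+R_1)$, where $0/0=0$. Equality holds if all the curves of $S$ are affine.*

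*(c) The function $D_J(\cdot,P)$ attains its maximum over $\mathcal C$ at an affine function.*

*(d) If $P$ is carried by constant curves, this maximum is attained at a constant.*

*Proof.* The hull of $S$ is the region between its greatest convex minorant and its least concave majorant $v$. Its vertical width is thus a nonnegative concave function of $t$.

(a) The width is at most $2\max_{y\in S}\|y\|$, and its integral is at least half its maximum. Replacing $x$ by $x'$ moves each boundary of the hull by at most $\|x-x'\|$.

(b) The concave function
$$v(t)+(1-t)\,(x(0)-v(0))_++t\,(x(1)-v(1))_+$$
dominates $S$. It dominates the affine function $x$ at both endpoints, and hence everywhere. Together with the same argument for minorants, this gives
$$A(S\cup x)-A(S)\le\tfrac12(N_0+N_1).$$
Concavity of the width gives
$$A(S)\ge\tfrac12(R_0-N_0+R_1-N_1).$$
These two inequalities imply (b). Both are equalities when all the curves are affine.

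(c) The chord joining the endpoints of $x$ lies in the hull of its graph, so it is at least as deep as $x$. By (a), $\rho(S,\cdot)$ is continuous when $A(S)>0$. When $A(S)=0$, it is the indicator of the complement of a single curve. In both cases it is lower semicontinuous and tends to $1$ at infinity. By Fatou's lemma, $O_J(\cdot,P)$ has the same two properties. It therefore attains its minimum on the two-dimensional space of affine functions.

(d) Replace an affine $x$ by the constant $(x(0)+x(1))/2$. The distance to an interval is convex, so $N_0+N_1$ does not increase, while $R_0+R_1-N_0-N_1$ is unchanged. The equality case of (b) concludes the proof. ∎
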